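# Boundary estimation in a multi-channel image model with varying intensities

Claude

*Autonomous unpublished manuscript*

**Abstract**

One Hölder boundary function is shared by $N$ images observed in independent Gaussian white noises. Holdai and Korostelev found the minimax rate at a point for intensities that are constant on each side of the boundary, and they left the general model open. Here the intensities are arbitrary Hölder functions. We find the minimax rates at a point and in the uniform norm, and attain them without knowing the size of the jump. At a point we also prove matching exponential bounds for the deviations. The rates depend on the distance over which the jump vector can change direction. For boundaries smoother than Lipschitz we determine, up to a constant factor, the jump size at which estimation breaks down.

*Key words and phrases:* boundary fragment, multi-channel model, varying intensities, minimax rates, phase transition.

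*AMS subject classification:* Primary 62G08, Secondary 62C20, 62G20.

## 1 Introduction

A standard model for a noisy image on the square $K=[0,1]^2$ is

$$\dot Y(x,y)=f(x,y)+\varepsilon\dot W(x,y), \tag{1.1}$$

where $\dot W$ is a white noise and the intensity $f$ jumps across a curve $y=\tau(x)$. If $\tau$ has smoothness $\beta$ and the contrast is fixed, the minimax rate for $\tau$ is $\varepsilon^{2\beta/(\beta+1)}$; see Korostelev and Tsybakov [13] and Mammen and Tsybakov [16]. Recent single-channel work treats piecewise smooth boundaries [10] and general jump sets [7], again with fixed contrast.

With many channels, the direction of the jump vector has to be learned from the data. Korostelev and Lepski [12] found the cost of this for a change point, and Holdai and Korostelev [8] found it for a boundary function. Later work includes high-dimensional change points under Sobolev sparsity [5] and common change sets on a fixed grid [18]. In all four papers the means are piecewise constant. The model with varying intensities is posed in [8, Section 2] and left unsolved, and we know of no later solution.

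This paper treats that model for Hölder intensities. Two effects appear that are absent from [8]. First, the direction of the jump can be learned only locally, which may slow the rate by a power of $N$. Second, a smooth intensity can cancel the jump away from the boundary, so the curve has to be found from a thin layer around it.

The second effect links the problem to the detection of paths [2] and of thin bands around Hölder curves [1, Section 2.2]. Those papers treat a scalar signal of known sign, and their planar minimax thresholds are determined up to logarithmic factors. The techniques we borrow are credited where they are used.

## 2 Multi-channel model

We observe

$$\dot Y_j=F_j+\dot W_j,\qquad F_j(x,y)=\theta_j'(x,y)\mathbf 1(y<\tau(x))+\theta_j''(x,y)\mathbf 1(y\ge\tau(x)), \tag{2.1}$$

for $j=1,\dots,N$, with independent standard white noises and $N\ge2$. That is, $Y_j(g)=\int gF_j+W_j(g)$ is available for every $g\in L_2(K)$. We regard $F$, $\theta'$, $\theta''$ and $\Delta\theta=\theta'-\theta''$ as maps from $K$ to the Euclidean space $\mathbb R^N$.

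**Definition 2.1.** *Let $\beta\ge1$ be real, $\ell=\lceil\beta\rceil-1$, $L>0$ and $0<t_0<1/2$. The class $\Sigma$ consists of the functions $\tau:[0,1]\to[t_0,1-t_0]$ with*
$$|\tau^{(\ell)}(x)-\tau^{(\ell)}(x')|\le L|x-x'|^{\beta-\ell}.$$

The derivatives of order at most $\ell$ are uniformly bounded on $\Sigma$, and the members of $\Sigma$ have a common Lipschitz constant $B\ge1$.

**Definition 2.2.** *Let $\alpha>0$, $\Lambda\ge0$ and $\rho>0$. The class $\Theta$ consists of the pairs $(\theta,\tau)$, where $\theta=(\theta',\theta'')$ and $\tau\in\Sigma$, with the following properties.*

*(a) Every partial derivative $g$ of order $q=\lceil\alpha\rceil-1$ of $\theta'$ or $\theta''$ satisfies $\|g(z)-g(z')\|\le\Lambda|z-z'|^{\alpha-q}$ on $K$.*

*(b) $\|\Delta\theta(x,\tau(x))\|\ge\rho$ for all $x\in[0,1]$.*

No upper bound is placed on the intensities or on the jump, and no contrast is required away from the boundary. The minimax risks at a point $a\in[0,1]$ and in the uniform norm are

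$$\mathcal R_a=\inf_{\hat\tau}\sup_\Theta\mathbb E_{\theta,\tau}|\hat\tau(a)-\tau(a)|,\qquad \mathcal R_\infty=\inf_{\hat\tau}\sup_\Theta\mathbb E_{\theta,\tau}\|\hat\tau-\tau\|_\infty .$$

Positive constants $c,C$, and those implied by $\asymp$, may depend on $\alpha,\beta,L,t_0$ and on the polynomial degree $m$ of Section 3. They never depend on $N,\rho,\Lambda$ or $a$.

The answer is expressed through

$$H=\min\{1,(\rho/\Lambda)^{1/\alpha}\},\qquad \varepsilon^2=\frac1{\rho^2}+\frac N{\rho^4H^2},\qquad \mathcal I(u)=\frac{u^{1/\beta}\min(u,H)}{\varepsilon^2}, \tag{2.2}$$

with $H=1$ if $\Lambda=0$. Over a distance of order $H$ the intensities can reverse or cancel a jump of size $\rho$. The function $\mathcal I(u)$ measures the information about a displacement of the boundary by $u$. It satisfies

$$\lambda^{1/\beta}\mathcal I(u)\le\mathcal I(\lambda u)\le\lambda^2\mathcal I(u),\qquad\lambda\ge1. \tag{2.3}$$

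For small $\varepsilon$ put

$$\psi=\varepsilon^{2\beta/(\beta+1)},\qquad \psi_\infty=\max\Big\{\big(\varepsilon^2\log\tfrac1\varepsilon\big)^{\beta/(\beta+1)},\ \big(H^{-1}\varepsilon^2\log\tfrac1\varepsilon\big)^\beta\Big\}.$$

If $\mathcal I(H)\ge C_0$ with $C_0$ large, then $\varepsilon^2\le1/C_0$ and $\psi\le H$. Moreover,

$$\mathcal I(\psi)=1,\qquad \mathcal I(\psi_\infty)=\log\tfrac1\varepsilon,\qquad \psi\le\psi_\infty\le\psi\log^\beta\tfrac1\varepsilon. \tag{2.4}$$

Theorems 3.1, 4.1 and 4.2 together give the main result:

$$\begin{aligned}&\mathcal R_a\asymp\Big(\frac1{\rho^2}+\frac N{\rho^4H^2}\Big)^{\beta/(\beta+1)},\quad \mathcal R_\infty\asymp\psi_\infty &&\text{if }\mathcal I(H)\ge C_0,\\ &\mathcal R_a\asymp\mathcal R_\infty\asymp1&&\text{if }\mathcal I(H)\le c_0\text{ and }\beta>1.\end{aligned} \tag{2.5}$$

Thus, for $\beta>1$, dividing $\rho$ by a constant can raise $\mathcal R_a$ from order $H$ to order one. For $\beta=1$ we prove the second line only when $\mathcal I(H)\le c_0/\log^2(e/H)$, so a logarithmic window remains open in that case.

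The model of [8] is the case $\alpha=1$, $\Lambda=0$, $\rho=\|\Delta\theta\|$. That paper assumes that $\beta$ is an integer and that $\sqrt N\ll\rho^2\ll N$. It shows that the error at an interior point is of order $(N/\rho^4)^{\beta/(\beta+1)}$ in probability. Even for constant intensities, Theorem 3.1 gives more: it covers every real $\beta\ge1$ and all $N,\rho$ with $\varepsilon$ small, and it controls all moments and the uniform norm.

As an example, let $\Lambda=\sqrt N$, which allows Hölder constant one in every channel, and let $\rho^2=N^\kappa$ with $0<\kappa<1$. For constant intensities, consistency requires only $\kappa>1/2$. For varying intensities and any $\beta\ge1$, the critical exponent is

$$\kappa_*=\frac{2\alpha\beta+3\beta+1}{4\alpha\beta+3\beta+1}.$$

If $\kappa>\kappa_*$, then $\mathcal R_a\asymp N^{-(2\kappa-1-(1-\kappa)/\alpha)\beta/(\beta+1)}$. If $\kappa<\kappa_*$, no estimator is uniformly consistent. For $\alpha=\beta=2$ the exponent of the rate drops from $2/23$ to zero at $\kappa_*=15/23$.

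Section 3 constructs the estimators and Section 4 proves the lower bounds. The lemmas are proved in the Appendix.

## 3 Estimation at a point

**Motivation: the case of known intensities.** Fix an integer $m\ge\lceil\alpha\rceil-1$. A *dyadic number* is one of $1,1/2,1/4,\dots$. Let $h_0$ be the largest dyadic number with $(B+2)h_0\le t_0$. Take a dyadic interval $J\subset[0,1]$, a trial curve $p\in\Sigma$ and $0<s\le h_0$. We wish to decide whether the boundary runs through the tube

$$T=\{(x,y):x\in J,\ |y-p(x)|\le s\},\qquad |T|=2s|J|.$$

As is usual in jump estimation [17], we compare one-sided fits. For $g\in L_2(K)$ and $x\in J$, fit polynomials in $y$ of degree at most $m$ to $g(x,\cdot)$ by least squares, first on $[p(x)-2s,p(x)-s]$ and then on $[p(x)+s,p(x)+2s]$. Let $Ag$ be the first fit minus the second, evaluated on $T$. This defines an operator $A:L_2(K)\to L_2(T)$, which acts on vector functions channel by channel.

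If the boundary lies in $T$, then $AF$ is close to $\Delta\theta$. If it stays away from $T$, then $AF$ is close to zero. With $\Delta\theta$ known, a natural score would be $2\langle AY,\Delta\theta\rangle_T-\|\Delta\theta\|_T^2$, where the subscript refers to $L_2(T;\mathbb R^N)$.

**Unknown intensities.** We replace $\Delta\theta$ by an estimate at a dyadic scale $h\in[s,h_0]$. This is a local version of the substitution made in [8].

Cut $J$ into dyadic intervals $J_i$ of length $\min(h,|J|)$, with left endpoints $x_i$. Let $J_i^*$ be the dyadic interval of length $h$ containing $J_i$. The squares

$$Q_i^\pm=J_i^*\times\{y:(B+1)h\le\pm(y-p(x_i))\le(B+2)h\}$$

lie in $K$ and have disjoint interiors. Fit polynomials in $(x,y)$ of total degree at most $m$ to $g$ on $Q_i^-$ and on $Q_i^+$, by least squares. On $T_i=T\cap(J_i\times\mathbb R)$, let $Dg$ be the first fit minus the second. The operator

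$$\Gamma=A^*D+D^*A-D^*D=A^*A-(A-D)^*(A-D) \tag{3.1}$$

is self-adjoint and has finite rank. Let $\gamma_l$ be its nonzero eigenvalues, with orthonormal eigenfunctions $e_l$, and define

$$S(J,p,s,h)=\frac1{|T|}\sum_{j=1}^N\sum_l\gamma_l\big(Y_j(e_l)^2-1\big). \tag{3.2}$$

This is the score $2\langle AY,DY\rangle_T-\|DY\|_T^2$ per unit area, with its mean under pure noise removed.

**Lemma 3.1.** *There are constants $c_1,c_2,C_1$, with $c_2$ depending only on $m$ and $B$, for which the following holds. Put*
$$v_*=c_1\rho^2,\qquad b(h)=C_1\Lambda^2h^{2\alpha}.$$
*For $(\theta,\tau)\in\Theta$ and $v>0$, with probability at least $1-6\exp\{-c_2s|J|\min(v,v^2h^2/N)\}$,*

$$\begin{aligned}S&\ge5v_*-b(h)-v&&\text{if }|p-\tau|\le s\text{ on }J,\\ S&\le b(s)+v&&\text{if }|p-\tau|>2s\text{ on }J.\end{aligned} \tag{3.3}$$

The second bound contains $b(s)$ and not $b(h)$. Hence the bias caused by too large a value of $h$ cannot create a false edge.

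**The estimator.** Put $r_k=2^{-k\beta}$ and $R=6L+4$, and let $M$ be the least power of two with $M\ge\max(1,4\ell^2)$. Write $\|\cdot\|_I$ for the supremum norm on an interval $I$.

Let $I$ be a dyadic interval of length $2^{-k}$ and let $0<s\le r_k$. Fix a maximal set $\mathcal M(I,s)\subset\Sigma$ whose pairwise distances on $I$ exceed $s$. Every member of $\Sigma$ is then within $s$ of this set. Call a curve $p\in\Sigma$ *wrong* on $I$ if $\|p-\tau\|_I>Rr_k$.

**Lemma 3.2.** *(i) If $p$ is wrong on $I$, then $|p-\tau|>2r_k$ throughout one of the $M$ equal subintervals of $I$.*

*(ii) At most $\exp\{C(r_k/s)^{1/\beta}\}$ elements of $\mathcal M(I,s)$ lie within $(2R+1)r_{k-1}$ of a given member of $\Sigma$. The whole set has at most $2^{Ck}\exp\{C(r_k/s)^{1/\beta}\}$ elements. Here $C$ depends only on $\beta$ and $L$.*

We score a curve by its weakest piece:

$$V(I,p,s,h)=\min_JS(J,p,s,h),$$

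where $J$ runs over the $M$ equal subintervals of $I$. Because of the minimum, a large jump on one piece cannot compensate for a miss on another.

Let $I_k$ be the dyadic interval of length $2^{-k}$ that contains $a$; the intervals are half-open, except for the last one. Start from $p_0\equiv1/2$ and proceed as follows at each level $k\ge1$.

1. For each dyadic $h\le h_0$ put $s=\min(h,r_k)$. The *candidates* for $h$ are the curves $p\in\mathcal M(I_k,s)$ with
$$\|p-p_{k-1}\|_{I_k}\le(R+1)r_{k-1}. \tag{3.4}$$
2. Take the largest $h$ for which some candidate has $V(I_k,p,s,h)>2b(h)$. Let $p_k$ maximize $V$ among the candidates for this $h$. If there is no such $h$, put $p_k=p_{k-1}$.

Ties are broken in a fixed order. The choice of $h$ is in the spirit of Lepski's method [15]. By (3.4), the limit

$$\tau^*(a)=\lim_{k\to\infty}p_k(a)$$

exists, and $|\tau^*(a)-p_k(a)|\le2(R+1)r_k$. Levels at which the noise dominates can therefore do little harm, and no stopping rule is needed. The estimator does not use $\rho$.

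**Theorem 3.1.** *There is a constant $C_0$ such that, if $\mathcal I(H)\ge C_0$, then for all $(\theta,\tau)\in\Theta$, $a\in[0,1]$ and $u>0$,*

$$\mathbb P_{\theta,\tau}(|\tau^*(a)-\tau(a)|>u)\le Ce^{-c\mathcal I(u)}, \tag{3.5}$$

$$\mathbb P_{\theta,\tau}(\|\tau^*-\tau\|_\infty>u)\le Cu^{-1/\beta}e^{-c\mathcal I(u)}. \tag{3.6}$$

*Consequently, for every $q>0$,*
$$\mathbb E_{\theta,\tau}|\tau^*(a)-\tau(a)|^q\le C(q)\psi^q,\qquad \mathbb E_{\theta,\tau}\|\tau^*-\tau\|_\infty^q\le C(q)\psi_\infty^q .$$

**Proof.** Let $h_*$ be the largest dyadic $h\le h_0$ with $b(h)\le v_*$. Then

$$h_*\asymp H,\qquad\min(v_*,v_*^2h_*^2/N)\asymp\varepsilon^{-2}. \tag{3.7}$$

Let $\mathcal A_k$ be the event that (3.3) holds, with $s=\min(h,r_k)$ and $v=\max(v_*,b(h))$, simultaneously for

- all dyadic $h\in[h_*,h_0]$,
- all $M$ subintervals $J$ of $I_k$,
- all $p\in\mathcal M(I_k,s)$ with $\|p-\tau\|_{I_k}\le(2R+1)r_{k-1}$.

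This collection is not random, so no independence between levels will be needed.

We claim that on $\mathcal A_1\cap\dots\cap\mathcal A_k$ the curve $p_k$ is not wrong on $I_k$. This is clear for $k=0$. Assume it for $k-1$. Then every candidate at level $k$ is within $(2R+1)r_{k-1}$ of $\tau$, and the element of $\mathcal M(I_k,s)$ nearest to $\tau$ is a candidate.

For $h=h_*$, this nearest element has $V\ge3v_*>2b(h_*)$. Hence the selected $h$ exists and is at least $h_*$. By Lemma 3.2(i) and (3.3), every wrong candidate for any $h\ge h_*$ has

$$V\le2\max(v_*,b(h)).$$

If the selected $h$ equals $h_*$, the maximizer has $V\ge3v_*$ and so is not wrong. If the selected $h$ is larger, then $b(h)>v_*$ and the maximizer has $V>2b(h)$, so again it is not wrong. This proves the claim.

The curve $p_k$ depends on $a$ only through $I_k$. Therefore

$$\|\tau^*-\tau\|_{I_k}\le(3R+2)r_k\quad\text{on }\mathcal A_1\cap\dots\cap\mathcal A_k. \tag{3.8}$$

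Next we bound the probability that $\mathcal A_k$ fails. For $h=2^ih_*\le h_0$ we have $v\ge4^{\alpha(i-1)}v_*$ by the maximality of $h_*$, and $s\ge c\min(H,r_k)$. Since $|J|=r_k^{1/\beta}/M$, (3.7) shows that the exponent in Lemma 3.1 is at least $c4^{\alpha i}\mathcal I(r_k)$. By Lemma 3.2(ii), the logarithm of the number of curves involved is at most

$$C\max\{1,(r_k/H)^{1/\beta}\}\le C+C\,\frac{\mathcal I(r_k)}{\mathcal I(H)}.$$

If $C_0$ is large, the last term is at most half of the exponent. Thus, whenever $\mathcal I(r_k)\ge1$,

$$\mathbb P_{\theta,\tau}(\mathcal A_k^c)\le C\sum_{i\ge0}\exp\{-c4^{\alpha i}\mathcal I(r_k)\}\le Ce^{-c\mathcal I(r_k)}.$$

By (2.3), $\mathcal I(r_l)\ge2^{k-l}\mathcal I(r_k)$ for $l\le k$. Summing over $l$, we see that the inequality in (3.8) fails with probability at most $Ce^{-c\mathcal I(r_k)}$. After $C$ is increased, this bound holds trivially when $\mathcal I(r_k)<1$.

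The error never exceeds one, so assume $u\le1$. Take the least $k$ with $(3R+2)r_k\le u$. Then $r_k\asymp u$, and (3.5) follows. A union bound over the $2^k$ intervals of level $k$ gives (3.6).

Finally, let $\lambda\ge1$ and use (2.3) and (2.4). The bound (3.5) at $u=\lambda\psi$ is at most $C\exp(-c\lambda^{1/\beta})$. The bound (3.6) at $u=\lambda\psi_\infty$ is at most $C\varepsilon^{c\lambda^{1/\beta}-1}$. Integrating over $\lambda$ larger than a suitable constant gives the moment bounds. □

**Adaptation to unknown $\alpha$ and $\Lambda$.** The estimator $\tau^*$ uses $\alpha$ and $\Lambda$ through $b(h)$. For the uniform norm they can be dispensed with, provided that $\mathcal I(H)$ exceeds the threshold by a logarithmic factor.

For $k\ge0$ put $s_k=h_02^{-\lceil k\beta\rceil}$, so that $s_k\le r_k$ and $s_k\asymp r_k$. Let $v_k(h)$ be the positive solution $v$ of

$$c_2s_k2^{-k}M^{-1}\min(v,v^2h^2/N)=C_2(k+1). \tag{3.9}$$

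Let $\mathcal B_k$ be the event that (3.3) holds with $s=s_k$ and $v=v_k(h)$ for every dyadic $I$ of length $2^{-k}$, each of its $M$ subintervals, every $p\in\mathcal M(I,s_k)$ and every dyadic $h\in[s_k,h_0]$. By Lemma 3.2(ii) there are at most $C2^{Ck}$ such choices. We can therefore fix $C_2$, depending only on $\beta,L,t_0$, so that $\mathbb P_{\theta,\tau}(\mathcal B_k^c)\le r_k^5$.

For $p\in\mathcal M(I_k,s_k)$ define

$$U_k(p,h)=V(I_k,p,s_k,h)-2v_k(h).$$

Start from $\tilde p_{-1}\equiv1/2$. At level $k\ge0$ there are two cases.

- If $\max_pU_k(p,s_k)>0$, let $\tilde p_k$ be the maximizer. We call this a *restart*.
- Otherwise, let $\tilde p_k$ maximize $\max_hU_k(p,h)$ subject to $\|p-\tilde p_{k-1}\|_{I_k}\le(R+1)r_{k-1}$. Here $h$ runs over the dyadic numbers in $[s_k,h_0]$.

Put $\tilde\tau(a)=\liminf_k\tilde p_k(a)$. This estimator uses only $N,m,\beta,L$ and $t_0$.

**Theorem 3.2.** *Let $0<\alpha\le m+1$. There is a constant $C_3\ge C_0$ such that, if $\mathcal I(H)\ge C_3\log(e/H)$, then*

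$$\sup_\Theta\mathbb E_{\theta,\tau}\|\tilde\tau-\tau\|_\infty\le C\big(\varepsilon^2\log\tfrac1\varepsilon\big)^{\beta/(\beta+1)}\le C\psi_\infty .$$

**Proof.** Let $k_0$ be the first level with $s_k\le h_*$. Then $s_{k_0}\asymp H$ and $k_0+1\le C\log(e/H)$. For $k=k_0$, $h=s_{k_0}$ and $v=v_*$, the left side of (3.9) is of order $\mathcal I(H)$. Hence $v_{k_0}(s_{k_0})\le v_*$ if $C_3$ is large.

Both $v_k(s_k)$ and $v_k(h_*)$ increase to infinity with $k$. Let $k_1$ be the last level with $v_k(s_k)\le v_*$, and let $k_2$ be the last level with $v_k(h_*)\le v_*$. Since $v_k(h)$ is nonincreasing in $h$, we have $k_0\le k_1\le k_2$.

Suppose that $\mathcal B_k$ occurs for all $k\ge k_1$. At these levels $b(s_k)\le v_*$, so

$$\begin{aligned}U_k(p,h)&\le v_*-v_k(h)&&\text{for wrong $p$ and every }h,\\ U_k(p,h)&\ge4v_*-3v_k(h)&&\text{for the $p$ nearest to $\tau$ and }h\le h_*.\end{aligned}$$

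At level $k_1$ the nearest curve has $U_k(p,s_k)\ge v_*$. A restart therefore occurs, and it does not select a wrong curve. For $k>k_1$ every wrong curve has $U_k(p,s_k)<0$, so no later restart selects one either.

Now let $k_1<k\le k_2$ be a level without a restart. By induction, the nearest curve satisfies the constraint. It has $U_k(p,h_*)\ge v_*$ and so beats every wrong curve. Thus $\tilde p_{k_2}$ is not wrong.

Each later step either has error at most $Rr_k$ or moves by at most $(R+1)r_{k-1}$. All of this holds for every $a$, whence

$$\mathbb E_{\theta,\tau}\|\tilde\tau-\tau\|_\infty\le(3R+2)r_{k_2}+2r_{k_1}^5 .$$

At $k=k_2+1$, (3.7) and (3.9) give $r_k^{1+1/\beta}\le C(k+1)\varepsilon^2$. Either $r_k\le\varepsilon^2$ or $k+1\le C\log(1/\varepsilon)$, and in both cases $r_{k_2}$ has the required order.

At $k=k_1+1$ we use $\min(v_*,v_*^2s_k^2/N)\ge cr_k^2\varepsilon^{-2}$. Then (3.9) gives

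$$r_k^4\le r_k^{3+1/\beta}\le C(k+1)\varepsilon^2\le C\varepsilon^2/r_k .$$

Hence $r_{k_1}^5\le C\varepsilon^2$, which completes the proof. □

## 4 Lower bound

We first show that the exponent in (3.5) and both rates are of the right order.

**Theorem 4.1.** *There is a constant $c_3$ such that, for all $N\ge2$, $\rho>0$, $\Lambda\ge0$, $a\in[0,1]$ and $0<u\le c_3$,*

$$\inf_{\hat\tau}\sup_\Theta\mathbb P_{\theta,\tau}(|\hat\tau(a)-\tau(a)|\ge u)\ge\tfrac14e^{-C\mathcal I(u)}. \tag{4.1}$$

*If $\mathcal I(H)\ge C_0$ with $C_0$ large enough, then $\mathcal R_a\ge c\psi$ and $\mathcal R_\infty\ge c\psi_\infty$.*

**Proof.** As in [8], we average over a prior on the intensities. Our prior attaches random signs to local bumps, following Ingster's method [9].

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put $n=\lfloor N/2\rfloor$ and $\mu=\rho/\sqrt n$, and let $C_4\ge1$ be a large constant.

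If $C_4\rho\le\Lambda$, let $h$ be the smallest dyadic number with $C_4\rho h^{-\alpha}\le\Lambda$, and set

$$\chi_{i,\tau}(x,y)=\varphi\Big(\frac xh-i\Big)\varphi\Big(\frac{y-\tau(ih)}{Bh}\Big),\qquad i=0,\dots,1/h .$$

If $C_4\rho>\Lambda$, take $h=1$ and use the single index $i=0$, with $\chi_{0,\tau}\equiv1$. In both cases $h\asymp H$.

With independent symmetric signs $\sigma_{ij}$, define

$$\theta''=0,\qquad\theta_j'=\mu\sum_i\sigma_{ij}\chi_{i,\tau}. \tag{4.2}$$

The sum is over even $i$ if $j\le n$, over odd $i$ if $n<j\le2n$, and is empty if $j>2n$. Using two groups of channels keeps the total jump large between neighboring bumps.

Let $\mathbb Q_\tau$ be the law of the data averaged over the signs. Let $Z_\tau$ be its density with respect to the law $\mathbb P_0$ of pure noise. Put $g_{i,\tau}=\chi_{i,\tau}\mathbf 1(y<\tau(x))$ and

$$\nu(\tau,\tau')=\#\{0\le i\le1/h:\ |\tau(ih)-\tau'(ih)|\le2Bh\}.$$

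**Lemma 4.1.** *If $C_4$ is large enough, then (4.2) gives an element of $\Theta$ for every $\tau\in\Sigma$ and all signs. For $\tau,\tau'\in\Sigma$,*

$$\mathrm{KL}(\mathbb Q_\tau,\mathbb Q_{\tau'})\le C\varepsilon^{-2}\sum_i\|g_{i,\tau}-g_{i,\tau'}\|_2^2, \tag{4.3}$$

$$\mathbb E_0Z_\tau Z_{\tau'}\le\exp\{Ch^2\varepsilon^{-2}\nu(\tau,\tau')\}. \tag{4.4}$$

We continue the proof of the theorem. Put $w=(u/c_3)^{1/\beta}$ and

$$\tau_0\equiv\tfrac12,\qquad\tau_1(x)=\tfrac12+2u\,\varphi\big((x-a)/w\big).$$

For small $c_3$ both curves belong to $\Sigma$, and $u\le w\le1$.

At most $C(1+w/h)$ indices contribute to (4.3), and each contributes at most $Ch^2$. Each also contributes at most $C(u^2+u\min(w,h))$. Indeed, $\chi_{i,\tau}$ changes by at most $Cu/h$ on a set of area at most $Ch^2$. Within the strip $|x-ih|\le h$, the indicator changes on a set of area at most $Cu\min(w,h)$.

Since $u\le w$, the smaller of these two bounds is at most $C\min(u,h)\min(w,h)$. Therefore

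$$\mathrm{KL}(\mathbb Q_{\tau_1},\mathbb Q_{\tau_0})\le C\varepsilon^{-2}w\min(u,h)\le C\mathcal I(u). \tag{4.5}$$

Every test between two laws has maximal error probability at least $\frac14e^{-\mathrm{KL}}$ [19, Theorem 2.2]. Since $\tau_1(a)-\tau_0(a)=2u$, this gives (4.1). Taking $u=c_3\psi$ and using (2.4) gives $\mathcal R_a\ge c\psi$.

For the uniform norm take $u=c'\psi_\infty$ with $c'\le c_3$. Center the bump in turn at each point of $2w\mathbb Z\cap[0,1]$. This gives $n_1\ge1/(2w)$ alternatives, at uniform distance $2u$ from each other and from $\tau_0$.

By (2.4), $w\le\varepsilon^{2/(\beta+1)}\log(1/\varepsilon)$. Hence $n_1\ge2\varepsilon^{-1/(\beta+1)}$ if $C_0$ is large. By (4.5) and (2.3), each divergence from $\mathbb Q_{\tau_0}$ is at most $C(c')^{1/\beta}\log(1/\varepsilon)$, which is below $\frac1{10}\log n_1$ for small $c'$. Under these conditions, every estimator errs by at least $u$ under one of the hypotheses with probability bounded below by an absolute constant [19, Theorem 2.5]. Thus $\mathcal R_\infty\ge c\psi_\infty$. □

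The next theorem shows that a condition on $\mathcal I(H)$ is necessary. Note that the constant estimator $1/2$ has maximal risk $1/2-t_0$. For $\beta>1$ and $H\to0$, no estimator improves on it asymptotically below the threshold.

**Theorem 4.2.** *There is a constant $c_0$ such that the following holds for all $a\in[0,1]$. If $\beta>1$ and $\mathcal I(H)\le c_0$, then*

$$\mathcal R_a\ge\big(\tfrac12-t_0\big)\max\Big\{\tfrac14,\ 1-CH^{(\beta-1)/(4\beta)}\Big\}.$$

*If $\beta=1$ and $\mathcal I(H)\le c_0/\log^2(e/H)$, then $\mathcal R_a\ge\frac14(\frac12-t_0)$.*

**Proof.** We use a multiscale random curve whose independent copies rarely come close to each other. This idea is due to [3, 6] and was applied to detection in [1, 2]. The moment calculation below follows the local nondeterminism method of Berman [4].

Keep the prior (4.2) and put

$$\delta=h^{1/\beta},\qquad\gamma=\frac{\beta+1}2,\qquad\eta=\delta^{\gamma-1}=\delta^{\beta-\gamma}.$$

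Let $\lambda=1$ if $\beta>1$, and $\lambda=\log(e/h)$ if $\beta=1$. With independent variables $\xi_{kl}$ uniform on $[-1,1]$, define

$$\xi(x)=\sum_{k\ge0:\ 2^{-k}\ge\delta}d_k\sum_{l=0}^{2^k}\xi_{kl}\,\varphi(2^kx-l),\qquad d_k=c_4\lambda^{-1}\eta\,2^{-k\gamma}.$$

The $k$th layer has Hölder constant at most $Cd_k2^{k\beta}=Cc_4\lambda^{-1}(2^k\delta)^{\beta-\gamma}$. These bounds sum to at most $Cc_4$. Also $\|\xi\|_\infty\le Cc_4\eta$. Fix $c_4$ so that the Hölder constant of $\xi$ is at most $L$ and $\|\xi\|_\infty\le\zeta$, where $\zeta=\eta(1/2-t_0)/4$. Then both curves

$$\tau_-=t_0+\zeta+\xi,\qquad\tau_+=1-t_0-\zeta+\xi$$

belong to $\Sigma$. Let $\mathbb Q_\pm$ be the average of $\mathbb Q_{\tau_\pm}$ over $\xi$.

Let $\xi'$ be an independent copy of $\xi$. For $x$ in the grid $\mathcal G=h\mathbb Z\cap[0,1]$ put

$$E_x=\{|\xi(x)-\xi'(x)|\le2Bh\},\qquad\nu=\sum_{x\in\mathcal G}\mathbf 1(E_x).$$

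Let $X\subset\mathcal G$, and let $t$ be the distance from $x$ to $X$, with $t=1$ if $X$ is empty. We claim that

$$\mathbb P\Big(E_x\cap\bigcap_{z\in X}E_z\Big)\le\omega(t)\,\mathbb P\Big(\bigcap_{z\in X}E_z\Big),\qquad\omega(t)=\min\{1,C\lambda(\delta/t)^\gamma\}, \tag{4.6}$$

where $\omega(0)=1$.

For $t<4\delta$ this is trivial if $C\ge4^\gamma$. Otherwise choose $k$ with $t/4<2^{-k}\le t/2$, and $l$ with $|2^kx-l|\le1/2$. The bump with these indices occurs in $\xi$, equals one at $x$, and vanishes on $X$. Condition on $\xi'$ and on all coefficients of $\xi$ except $\xi_{kl}$. The events $E_z$, $z\in X$, are then determined. The conditional probability of $E_x$ is at most

$$2Bh/d_k=2Bc_4^{-1}\lambda(2^k\delta)^\gamma ,$$

which proves (4.6).

Since $\delta\ge h$, direct summation gives

$$|\mathcal G|\,\omega(1)\le C\lambda\eta\,\delta/h,\qquad\sum_{|i|\le1/h}\omega(|i|h)\le C\lambda^2\delta/h .$$

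For nonempty $X$, the sum of $\omega(\operatorname{dist}(x,X))$ over $x\in\mathcal G$ is therefore at most $|X|\,C\lambda^2\delta/h$. Expand $\nu^q$ as a sum over $q$-tuples of grid points and apply (4.6) to one point at a time. This yields

$$\mathbb E\nu^q\le\eta\,q!\,(C\lambda^2\delta/h)^q,\qquad q=1,2,\dots$$

Now $h\delta\varepsilon^{-2}\asymp\mathcal I(H)$. By (4.4), if $c_0$ is small,

$$\chi^2(\mathbb Q_\pm,\mathbb P_0)\le\mathbb E\,e^{Ch^2\varepsilon^{-2}\nu}-1\le\eta\sum_{q\ge1}\big(C\lambda^2\mathcal I(H)\big)^q\le\eta/4 .$$

Total variation distance is at most $\frac12\sqrt{\chi^2}$, so $\mathrm{TV}(\mathbb Q_-,\mathbb Q_+)\le\sqrt\eta/2$.

The possible values of $\tau_-(a)$ and $\tau_+(a)$ are separated by at least $1-2t_0-4\zeta=(1-2t_0)(1-\eta/2)$. Average the risks under the two priors and bound both laws from below by their minimum. We obtain

$$\mathcal R_a\ge\big(\tfrac12-t_0\big)(1-\eta/2)(1-\sqrt\eta/2)\ge\big(\tfrac12-t_0\big)\max\{\tfrac14,1-\sqrt\eta\}.$$

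Since $\sqrt\eta=h^{(\beta-1)/(4\beta)}$ and $h\asymp H$, the theorem follows. □

## 5 Appendix

**Proof.** *(Lemma 3.1)* All norms on the polynomials of degree at most $m$ are equivalent. After rescaling, this gives $\|A\|_{\rm op}\le C$. Since $T_i$ lies within distance $Ch$ of $Q_i^\pm$, it also gives

$$\int_{T_i}(Dg)^2\le C|T_i|h^{-2}\int_{Q_i^-\cup Q_i^+}g^2 .$$

The squares have disjoint interiors, $|T_i|\le2h^2$, and each block of $D$ has rank at most $(m+1)(m+2)/2$. Hence $\|D\|_{\rm op}\le C$ and $\|D\|_{\rm HS}^2\le C|T|/h^2$. By (3.1),

$$\max_l|\gamma_l|\le C,\qquad\sum_l\gamma_l^2\le C|T|/h^2. \tag{5.1}$$

Put $X_1=\|AF\|_T$ and $X_2=\|(A-D)F\|_T$. Substituting (2.1) into (3.2) gives

$$|T|S=X_1^2-X_2^2+2\sum_jW_j(\Gamma F_j)+\sum_{j,l}\gamma_l\big(W_j(e_l)^2-1\big).$$

By the second expression in (3.1), the linear noise term is a centered Gaussian variable with standard deviation at most $C(X_1+X_2)$. With probability at least $1-2e^{-t}$, its absolute value is at most

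$$C(X_1+X_2)\sqrt t\le\tfrac12X_1^2+\tfrac12X_2^2+Ct .$$

For nonnegative weights $a_i$ and independent standard normal $z_i$, the inequality

$$\Big|\sum_ia_i(z_i^2-1)\Big|\le2\Big(t\sum_ia_i^2\Big)^{1/2}+2t\max_ia_i$$

holds with probability at least $1-2e^{-t}$ [14, Lemma 1]. Apply it separately to the positive and the negative eigenvalues, and use (5.1). With probability at least $1-4e^{-t}$, the quadratic noise term is at most $C(\sqrt{Nt|T|}/h+t)$ in absolute value.

All constants so far depend only on $m$ and $B$. Choose $t=c_2s|J|\min(v,v^2h^2/N)$ with $c_2$ small. Then, with probability at least $1-6e^{-t}$,

$$\tfrac12X_1^2-\tfrac32X_2^2-v|T|\le|T|S\le\tfrac32X_1^2+v|T|. \tag{5.2}$$

It remains to bound $X_1$ and $X_2$. Each fit, evaluated at a point of $T$, is an integral against a scalar kernel of $L_1$-norm at most $C$, and it reproduces polynomials of degree at most $m$. By Taylor's formula, the fits in $A$ reproduce $\theta'$ and $\theta''$ on $T$ with Euclidean error at most $C\Lambda s^\alpha$. The fits in $D$ do so with error at most $C\Lambda h^\alpha$.

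Suppose that $|p-\tau|>2s$ on $J$. Both segments used by $A$ lie on the same side of the boundary, so $\|AF(x,y)\|\le C\Lambda s^\alpha$ on $T$. The upper bound in (5.2) gives the second line of (3.3).

Suppose that $|p-\tau|\le s$ on $J$. Then $|\tau(x)-p(x_i)|\le(B+1)h$ for $x\in J_i^*$. Up to null sets, the lower segments and squares lie below the boundary and the upper ones lie above it. Hence, pointwise on $T$,

$$\|AF-\Delta\theta\|\le C\Lambda s^\alpha,\qquad\|DF-\Delta\theta\|\le C\Lambda h^\alpha .$$

In particular $X_2^2\le C\Lambda^2h^{2\alpha}|T|$. Each coordinate of $AF(x,\cdot)$ is a polynomial of degree at most $m$, and $(x,\tau(x))\in T$. Equivalence of norms gives

$$\frac1{2s}\int_{p(x)-s}^{p(x)+s}\|AF(x,y)\|^2dy\ge c\|AF(x,\tau(x))\|^2\ge c\rho^2/2-C\Lambda^2s^{2\alpha}.$$

Integrate over $J$ and use the lower bound in (5.2). This gives the first line of (3.3) for suitable $c_1$ and $C_1$. □

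**Proof.** *(Lemma 3.2)* Let $x_0$ be the left endpoint of $I$.

(i) Let $P$ be the Taylor polynomial of $p-\tau$ at $x_0$, of degree at most $\ell$. The remainder on $I$ is at most $2Lr_k$, so $\|P\|_I>(4L+4)r_k$. Markov's inequality gives $\|P'\|_I\le2\ell^2\|P\|_I/|I|$. Take a subinterval whose closure contains a maximum point of $|P|$. Since $M\ge4\ell^2$, we have $|P|\ge\|P\|_I/2$ on it. Hence on this subinterval

$$|p-\tau|>(2L+2)r_k-2Lr_k=2r_k.$$

(ii) Let $\bar p\in\Sigma$ be given. For the elements $p$ within $(2R+1)r_{k-1}$ of $\bar p$, consider the functions

$$t\mapsto(p-\bar p)(x_0+2^{-k}t)/r_k,\qquad0\le t\le1.$$

They have Hölder constant at most $2L$, are bounded by $(2R+1)2^\beta$, and are $(s/r_k)$-separated. By the Kolmogorov–Tikhomirov theorem [11], for $0<d\le1$ a $d$-separated subset of a bounded Hölder ball of order $\beta$ on $[0,1]$ has at most $\exp(Cd^{-1/\beta})$ elements. This proves the first bound.

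For the second, group the members of $\Sigma$ according to the integers $\lfloor p^{(i)}(x_0)/r_k\rfloor$, $0\le i\le\ell$. There are at most $(C/r_k)^{\ell+1}$ groups. Two members of one group differ on $I$ by at most $(e+2L)r_k\le Rr_k$. Apply the first bound to each group. □

**Proof.** *(Lemma 4.1)* In the case $\chi_{0,\tau}\equiv1$, the intensities are constant and $\|\Delta\theta\|=\rho$, so membership in $\Theta$ is clear.

In the other case, the bumps within one channel occupy the disjoint strips $|x-ih|<h$. Let $q=\lceil\alpha\rceil-1$. The derivatives of $\theta_j'$ of orders $q$ and $q+1$ are bounded by $C\mu h^{-q}$ and $C\mu h^{-q-1}$. The increment of a derivative of order $q$ is therefore at most

$$C\mu h^{-q}\min(1,|z-z'|/h)\le C\mu h^{-\alpha}|z-z'|^{\alpha-q}.$$

Since $N\le3n$, each channel has Hölder constant at most $C_4\rho h^{-\alpha}/\sqrt N\le\Lambda/\sqrt N$ if $C_4$ is large. This gives condition (a) of Definition 2.2.

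For each $x$ there is an index $i$ with $|x-ih|\le h/2$, and then $\chi_{i,\tau}(x,\tau(x))=1$. Thus $n$ coordinates of the jump have modulus $\mu$, which gives condition (b).

For $f\in L_2(K)$, consider one white noise with drift $\pm f$, the two signs being equally likely. Its law $\mathbb G_f$ has density

$$z_f=e^{-\|f\|_2^2/2}\cosh Y(f)$$

with respect to pure noise, and $\mathbb E_0z_fz_g=\cosh\langle f,g\rangle$. By convexity,

$$\mathrm{KL}(\mathbb G_f,\mathbb G_g)\le\tfrac12\|f-g\|_2^2. \tag{5.3}$$

Suppose in addition that $\|f\|_2,\|g\|_2\le d\le1$. Then $z_g\ge e^{-1/2}$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence, we get

$$\mathrm{KL}(\mathbb G_f,\mathbb G_g)\le e^{1/2}\,\mathbb E_0(z_f-z_g)^2=e^{1/2}\sum_{k\ge1}\frac{\|f^{\otimes2k}-g^{\otimes2k}\|_2^2}{(2k)!}\le Cd^2\|f-g\|_2^2. \tag{5.4}$$

The last step uses $\|f^{\otimes2k}-g^{\otimes2k}\|_2\le2k\,d^{2k-1}\|f-g\|_2$.

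The strips do not depend on $\tau$. Under $\mathbb Q_\tau$, the restrictions of the channels to their strips are independent. Hence $Z_\tau$ is a product that contains, for each $i$, $n$ factors $z_f$ with $f=\mu g_{i,\tau}$. We have $\|f\|_2^2\le4B\mu^2h^2$ and

$$n\mu^2\min(1,\mu^2h^2)=\min(\rho^2,\rho^4h^2/n)\le C\varepsilon^{-2}. \tag{5.5}$$

Now (4.3) follows from (5.3)–(5.5) and the additivity of the divergence.

The product structure also gives

$$\mathbb E_0Z_\tau Z_{\tau'}=\prod_i\cosh^n\big(\mu^2\langle g_{i,\tau},g_{i,\tau'}\rangle\big).$$

Each inner product lies in $[0,4Bh^2]$, and it vanishes if $|\tau(ih)-\tau'(ih)|>2Bh$. Since $\log\cosh t\le\min(t,t^2)$ for $t\ge0$, (5.5) yields (4.4). □
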